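# Near-Tight Time Complexity of Asynchronous Double Q-learning with a Constant Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Xiong and Liang (2021) proved that asynchronous double Q-learning with a constant learning rate reaches accuracy $\epsilon$ in $\tilde O(LH^7/\epsilon^2)$ iterations, where $L$ is the covering time and $H=1/(1-\gamma)$. They suggested that a variance-dependent analysis might lower the power of $H$. We determine how far it can be lowered. If the Bellman noise at the optimal Q-function has variance at most $\sigma^2$ and magnitude at most $\sigma H$, then

$$\tilde O\Big(LH^4+\frac{LH^5\min\{\sigma^2,L,H\}}{\epsilon^2}\Big)$$

iterations suffice. We prove a lower bound that matches up to logarithmic factors, whatever constant learning rate is used. It holds when $\epsilon\le10^{-4}$ and both $L$ and $H$ exceed a fixed power of $\ln(LH/\epsilon)$. The worst case is over MDPs, behavior policies and initial tables shared by the two estimators. In this range, the worst-case complexity without a variance constraint is quadratic in $L$ until $L$ reaches $H$. Moreover, $\tilde\Omega(LH^4)$ iterations are needed even when $\sigma=0$, where vanilla Q-learning needs only $\tilde O(LH)$.

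## 1 Introduction

Double Q-learning (Hasselt, 2010) counters the overestimation of Q-learning by keeping two tables. One table selects an action and the other evaluates it. Xiong et al. (2020) gave the first finite-time analysis of the algorithm. Zhao et al. (2021) then treated constant learning rates. For samples drawn along one trajectory, they obtained the time complexity $\tilde O(LH^7/\epsilon^2)$.

Their proof has two levels. An inner recursion controls the difference between the tables, and an outer recursion converts that difference into an error bound. Each level multiplies the noise by $H$, and the noise is bounded by its largest possible value. The authors suggest that accounting for the variance of the rewards could improve the dependence on the discount factor. This raises the following question.

*How far can the bound $LH^7/\epsilon^2$ be improved, jointly in $L$ and $H$? How much of the cost disappears when the variance is small?*

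We answer both parts up to logarithmic factors.

**Table 1:** Time complexity of asynchronous double Q-learning with a constant learning rate, omitting logarithms.

| Instances | Zhao et al. (2021) | This work: upper and lower bounds† |
|---|---|---|
| Noise level at most $\sigma$ | $LH^7/\epsilon^2$ | $LH^4+LH^5\min\{\sigma^2,L,H\}/\epsilon^2$ |
| Any noise, $L\le H$ | $LH^7/\epsilon^2$ | $L^2H^5/\epsilon^2$ |
| Any noise, $L\ge H$ | $LH^7/\epsilon^2$ | $LH^6/\epsilon^2$ |
| Noise level zero | $LH^7/\epsilon^2$ | $LH^4$ |

† For $\epsilon\le10^{-4}$. The lower bounds also require $\min\{L,H\}\ge\ln^C(LH/\epsilon)$ for a universal constant $C$.

### 1.1 Our contributions

Theorem 1 gives the upper bounds for arbitrary initial tables. The main difficulty is that the current learning error generates noise of its own, even when there is no noise at the optimum. We control this noise with a potential that combines the difference between the tables with a convex function of each table.

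Theorem 2 gives the lower bounds. Its instances have at most nine states, polylogarithmically many actions and deterministic rewards. The two tables start equal. With constant probability they develop a persistent disagreement, which prevents the value of an optimal action from being learned.

In the instances of noise level zero, the resulting error supplies the noise that maintains the disagreement. This feedback can persist once the learning rate exceeds $H^{-3}$ by a logarithmic factor. It is the source of the term $LH^4$.

### 1.2 Related work

**Theory of double Q-learning.** Weng et al. (2020) compare the asymptotic mean-squared errors of single and double Q-learning under a unique optimal policy. Na and Lee (2024) analyze a variant with simultaneous updates. To our knowledge, Zhao et al. (2021) give the best published worst-case bound for the algorithm studied here.

The closest precedent for our construction is Ren et al. (2021). They show that underestimation can create non-optimal fixed points in a model with externally supplied approximation errors. Their example also contains a slightly better self-loop that is not learned. Our lower bound concerns the actual sampled iterates and is quantitative.

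**Sharp bounds for Q-learning.** Wainwright (2019) gives variance-dependent bounds for synchronous Q-learning. Li et al. (2024) identify the horizon exponent four for Q-learning, and Peng (2026) gives asynchronous bounds in terms of hitting times.

We borrow three ideas from the wider literature: the bias of a maximum over noisy actions (Thrun and Schwartz, 1993; Li et al., 2024), the total-variance argument (Azar et al., 2013), and the control of the span of a value function by travel times (Jaksch et al., 2010).

## 2 Preliminaries on Double Q-learning

Consider a finite MDP with $D=|\mathcal S||\mathcal A|$, rewards in $[0,1]$, discount factor $\gamma$, and optimal value functions $Q^*$ and $V^*$. All norms are supremum norms.

A stationary behavior policy generates a trajectory $(s_t,a_t)$, assumed to be an irreducible and aperiodic Markov chain. Its **covering time** is the least number of iterations within which all pairs are visited with probability at least $1/2$, from every initial pair.

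**Double Q-learning:** Let $\pi_t^A$ and $\pi_t^B$ be greedy for the tables $Q_t^A$ and $Q_t^B$, with any tie-breaking rule. Put

$$U_t^A(s)=Q_t^B(s,\pi_t^A(s)),\qquad U_t^B(s)=Q_t^A(s,\pi_t^B(s)).$$

At iteration $t$, an independent fair coin chooses $X\in\{A,B\}$, and one entry is updated:

$$Q_{t+1}^X(s_t,a_t)=(1-\alpha)Q_t^X(s_t,a_t)+\alpha\big(R_t+\gamma U_t^X(s_{t+1})\big).\tag{1}$$

We call $R_t+\gamma U_t^X(s_{t+1})$ the *target* of the update. An *instance* consists of an MDP, a behavior policy, an initial pair and initial tables with entries in $[0,H]$.

**Noise level:** The Bellman noise at the optimum is

$$\varepsilon_t=R_t+\gamma V^*(s_{t+1})-Q^*(s_t,a_t).$$

Let $\sigma^2(s,a)$ be its variance given $(s_t,a_t)=(s,a)$. The *noise level* is at most $\sigma$ if $\sigma^2(s,a)\le\sigma^2$ for all pairs and $|\varepsilon_t|\le\sigma H$ almost surely. The second condition is automatic for $\sigma\ge1$, and every MDP has noise level at most $H$. Noise level zero still permits random transitions. Throughout,

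$$v=\min\{\sigma^2,L,H\}.$$

## 3 A Variance-Dependent Upper Bound

### 3.1 Finite-time Analysis

**Theorem 1.** *There are universal constants $c,C>0$ with the following property. Consider an instance with covering time at most $L$ and noise level at most $\sigma$. Let $\epsilon\in(0,H]$ and $\delta\in(0,1)$. If*

$$\alpha\le\frac{c}{(H^3+H^4v/\epsilon^2)\ln(9DT/\delta)},\qquad T\ge\frac{CLH}{\alpha}\ln\frac{8H^2}{\epsilon},\tag{2}$$

*then with probability at least $1-\delta$, both $Q_T^A$ and $Q_T^B$ are within $\epsilon$ of $Q^*$.*

Taking the largest permitted learning rate gives the time complexity.

**Corollary 1.** *In the setting of Theorem 1, $\tilde O(LH^4+LH^5v/\epsilon^2)$ iterations suffice.*

**Comparison with existing results:** For every $\epsilon\le H$, this improves Corollary 2 of Zhao et al. (2021) by at least a factor of order $H$, up to logarithms. For fixed $L$ and $\epsilon$, the horizon exponent falls from seven to five.

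### 3.2 Proof Sketch of Theorem 1

The complete proof is in Appendix B.

**Step I: Reducing to one error scale.** We divide time into epochs, each of which halves an error bound $E$. It suffices to keep the difference between the tables at order $E/H$ on nearly optimal pairs.

**Step II: Computing the drift of a potential.** We add two corrections to that difference. A quadratic function of the tables pays for the variance caused by the current error. A quadratic function of $V^*$ pays for the variance at the optimum in excess of order $v$.

**Step III: Concentration and contraction.** The remaining noise is small under (2), so the potential and the error both contract.

## 4 A Matching Lower Bound

### 4.1 Finite-time Analysis

**Theorem 2.** *There is a universal constant $C$ with the following property. Let $\sigma\ge0$ and $0<\epsilon\le10^{-4}$, and put $\ell=\ln(LH/\epsilon)$. Suppose $\min\{L,H\}\ge\ell^C$.*

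*For every $\alpha\in(0,1]$, there is an instance with covering time at most $L$, noise level at most $\sigma$ and $Q_1^A=Q_1^B$, and there is a pair $(s,a)$, such that with probability at least $1/10$,*

$$\max\{Q_t^A(s,a),Q_t^B(s,a)\}<Q^*(s,a)-\epsilon\quad\text{for all }\ t\le\ell^{-60}\Big(LH^4+\frac{LH^5v}{\epsilon^2}\Big).$$

*The instance has at most nine states and $O(\ell^3)$ actions. Its rewards are deterministic functions of the transition.*

Both tables underestimate the same entry throughout. The bound therefore also applies to averages over the tables or over time.

**Corollary 2.** *In the parameter range of Theorem 2, consider instances with covering time at most $L$ and noise level at most $\sigma$. With the best constant learning rate for this class, the worst-case time complexity at confidence $0.95$ is $\tilde\Theta(LH^4+LH^5v/\epsilon^2)$.*

**Comparison with existing results:** Removing the randomness of the rewards alone does not improve the worst case, since our instances have deterministic rewards. Reducing the full Bellman variance does help, but only until $\sigma^2$ reaches order $\epsilon^2/H$.

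At noise level zero, vanilla Q-learning with learning rate one contracts its error by $\gamma$ each time all pairs have been visited. It therefore needs $\tilde O(LH)$ iterations. On this class, double Q-learning is slower by a factor $H^3$, up to logarithms.

### 4.2 Proof Idea of Theorem 2

Small learning rates are slow on a one-state MDP. For the remaining rates, we use a state that offers an exit of value zero and several noisy ways to continue around a loop. Each trip around the loop costs a small amount $\theta$.

Suppose table $B$ prefers the exit. The loop values in table $A$ are then pinned near zero. If $\theta$ is below the fluctuation of these entries, the largest of them is positive, so $A$ keeps choosing the loop. Table $B$ evaluates that choice repeatedly. Its loop values fall to order $-H\theta$, which confirms its preference for the exit.

At another state, this disagreement hides a self-loop whose reward is a small multiple of $H\theta$. The error is then of order $H^2\theta$. Taking $\theta\approx\sqrt{\alpha v}$ gives the second term of the bound.

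For the first term, we make the hidden self-loop the optimal destination from both outcomes of each noisy action. The outcomes then have equal optimal values, so the noise level is zero. While the self-loop stays hidden, however, their learned values differ. This gives $\theta\approx\sqrt{\alpha/H}$, which sustains a constant error once $\alpha\gg H^{-3}$.

Appendices C–E give the complete proof, including how the disagreement arises from equal tables.

## 5 Discussion and Conclusion

In the range of Theorem 2, we have determined the polynomial dependence of asynchronous double Q-learning on the horizon, covering time, noise level and accuracy.

The lower bound concerns constant learning rates. Its instance, including the common initial table, may depend on the rate. We do not prove the same bound for all-zero initial tables or for MDPs with deterministic transitions. The logarithmic factors have not been optimized.

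# Supplementary Materials

## A Two Auxiliary Lemmas

Let $I_t\in\{0,1\}$ be predictable and let $\rho\in(0,1]$. The *filter* of a sequence $(y_t)$ is defined by

$$F_1=0,\qquad F_{t+1}=(1-\alpha\rho I_t)F_t+\alpha I_ty_t.$$

Write $\mathbb E_t$ for expectation conditional on the past.

**Lemma 1.** *Let $(\xi_t)$ be martingale differences and let $x\ge1$.*

*(a) If $\mu>0$ and $\mu\xi_t\le1$, then with probability at least $1-Te^{-x}$, the filter of $\xi_t-\mu\mathbb E_t\xi_t^2$ is at most $\alpha(x+1)/\mu$ up to time $T$.*

*(b) If $|\xi_t|\le B$ and $\mathbb E_t\xi_t^2\le V$, then with probability at least $1-2Te^{-x}$, the filter of $\xi_t$ has magnitude $O(\sqrt{\alpha Vx/\rho}+\alpha Bx)$ up to time $T$.*

*Proof.* For (a), suppose the bound fails at time $l$. Take the least $k$ such that $F_k,\dots,F_l>0$. Then $F_k\le\alpha/\mu$, so

$$\mu\sum_{j=k}^{l-1}I_j(\xi_j-\mu\mathbb E_j\xi_j^2)>x.$$

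For fixed $k$, the exponential of the left side is a supermartingale in $l$, because $e^y\le1+y+y^2$ for $y\le1$. Ville's inequality and a union bound over $k$ prove (a).

For (b), the filter of $\mu\mathbb E_t\xi_t^2$ is at most $\mu V/\rho$. Apply (a) to both signs with $\mu=\min\{1/B,\sqrt{\alpha\rho x/V}\}$. ∎

**Lemma 2.** *Let $\eta\in(0,1]$ and $m\in\mathbb R$. Suppose that at each time, each coordinate of $x_t$ is either unchanged or updated so that*

$$x_{t+1}(i)\le(1-\eta)x_t(i)+\eta\big(\gamma\max_jx_t(j)+m/H\big).$$

*Then $(\max_ix_t(i)-m)_+$ is nonincreasing. It is multiplied by at most $1-\eta/H$ over any interval in which every coordinate is updated.*

*Proof.* Suppose all coordinates are at most $m+b$, where $b\ge0$. By induction, every later update produces a value at most $m+(1-\eta/H)b$. ∎

## B Proof of Theorem 1

**Lemma 3.** *There is a function $\chi:\mathcal S\to[0,4Hv]$ such that for every pair,*

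$$\sigma^2(s,a)\le14v+\gamma\,\mathbb E[\chi(s')\mid s,a]-\chi(s).$$

*Proof.* If $v=\sigma^2$, take $\chi=0$. Otherwise $v=\min\{L,H\}\ge1$. Put $f=\max V^*-V^*$ and $S=\min\{H,2L\}\le2v$.

From any state, the behavior policy reaches a maximizer of $V^*$ at a time $\tau$ with $\mathbb E\tau\le2L$. Hence

$$V^*(s)\ge\mathbb E[\gamma^\tau]\max V^*\ge\max V^*-2L,$$

so $0\le f\le S$. Also $\gamma\mathbb EV^*(s')\le V^*(s)$, which gives $\mathbb Ef(s')\ge f(s)-1$. Therefore

$$\operatorname{Var}V^*(s')\le\mathbb Ef(s')^2-f(s)^2+2S\le\gamma\mathbb Ef(s')^2-f(s)^2+3S.$$

Since $\sigma^2(s,a)\le2+2\operatorname{Var}V^*(s')$, we can take $\chi=2f^2$. ∎

Put $\bar v=v+\epsilon^2/H$ and $x=\ln(9DT/\delta)$. We have $|\varepsilon_t|\le H\sqrt v$, and (2) gives

$$\alpha x\le cH^{-3},\qquad\alpha x\bar v\le c\epsilon^2H^{-4}.\tag{3}$$

**Step I: Reducing to one error scale.** Fix $E\ge\epsilon$ and put $z=E/(8H)$. Call $(s,a)$ *active* if $V^*(s)-Q^*(s,a)\le4E$. Define

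$$e_t=\max_X\|Q_t^X-Q^*\|,\qquad\nu_t=\max_{i\text{ active}}|Q_t^A(i)-Q_t^B(i)|.$$

A *cover* is an interval in which every pair is visited. We will show that if an epoch starts with $e_t\le E$ and $\nu_t\le z$, and contains $4H/\alpha$ disjoint covers, then it ends with $e_t\le E/2$ and $\nu_t\le z/2$. This holds outside the exceptional events of Step III.

Whenever $e_t\le2E$, all greedy pairs are active. Moreover, $u^X=U_t^X-V^*$ then satisfies

$$\|u^X\|\le e_t+\nu_t\le6E.\tag{4}$$

**Step II: Computing the drift of a potential.** Set

$$\lambda=\frac{z}{10^4E^2},\qquad\psi(y)=\lambda(y+10E)^2,\qquad\mu_1=\frac\lambda4,\qquad\mu_2=\frac{\epsilon}{10^5H^2\bar v}.$$

For an active pair $i=(s,a)$, write $y^X=Q^X(i)-V^*(s)$ and define

$$\Phi^\pm(i)=\pm\big(Q^A(i)-Q^B(i)\big)+\psi(y^A)+\psi(y^B)+8\mu_2\chi(s).$$

Let $\varphi_t$ be the maximum over both signs and all active pairs. Then $\nu_t\le\varphi_t$, and $\varphi_t\le1.04z$ at the start of the epoch.

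Suppose $e_t\le2E$ and an active pair $i$ is visited, with next state $s'$. Put

$$d^X=\gamma u^X(s')-(Q^X-Q^*)(i),\qquad k^A=1+\psi'(y^A),\qquad k^B=-1+\psi'(y^B).$$

Then $|d^X|\le8E$ and $|k^X|\le2$. If table $X$ is chosen, the increment of $\Phi^+(i)$ is exactly

$$\alpha k^X(d^X+\varepsilon_t)+\lambda\alpha^2(d^X+\varepsilon_t)^2.\tag{5}$$

We have $-10E\le y^X+d^X\le\gamma u^X(s')$. Since $\psi$ is convex and is increasing on $[-10E,\infty)$,

$$\begin{aligned}\psi'(y^X)d^X&=\psi(y^X+d^X)-\psi(y^X)-\lambda(d^X)^2\\&\le\gamma\psi(u^X(s'))+\psi(0)/H-\psi(y^X)-\lambda(d^X)^2.\end{aligned}$$

For $j=(s',\pi^B(s'))$, we have $U^A(s')\le Q^B(j)$ and $U^B(s')=Q^A(j)$. Thus

$$\big(u^A-u^B+\psi(u^A)+\psi(u^B)+8\mu_2\chi\big)(s')\le\Phi^-(j)\le\varphi_t.$$

Put $q=\mathbb E_t[(d^A)^2+(d^B)^2]$, where $\mathbb E_t$ averages over the coin and the sample. The last two displays and Lemma 3 give

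$$2\mathbb E_t[k^Xd^X]\le\gamma\varphi_t-\Phi_t^+(i)+\frac{3z}{100H}-\lambda q-8\mu_2\sigma^2(i).$$

Define $\xi_1=k^Xd^X-\mathbb E_t[k^Xd^X]$ and $\xi_2=k^X\varepsilon_t$. Both are centered, and

$$\mu_1\mathbb E_t\xi_1^2\le\lambda q/2,\qquad\mu_2\mathbb E_t\xi_2^2\le4\mu_2\sigma^2(i).$$

Also $\mu_j|\xi_j|\le1$ for $j=1,2$; for $j=2$ this uses $\bar v\ge2\epsilon\sqrt{v/H}$. By (3), the quadratic term in (5) is at most $\alpha z/(200H)$ when $c$ is small. Consequently,

$$\Phi_{t+1}^+(i)\le\Big(1-\frac\alpha2\Big)\Phi_t^+(i)+\frac\alpha2\Big(\gamma\varphi_t+\frac z{25H}\Big)+\alpha\sum_{j=1}^2\big(\xi_j-\mu_j\mathbb E_t\xi_j^2\big).\tag{6}$$

The same argument applies to $\Phi^-$.

**Step III: Concentration and contraction.** Start all filters at the beginning of the epoch, with $\rho=1/2$ and with $I_t$ indicating a visit to the pair in question. Set their inputs to zero whenever $e_t>2E$.

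By Lemma 1(a) and (3), the filter of the sum in (6) is at most

$$\alpha(x+1)(\mu_1^{-1}+\mu_2^{-1})\le z/(25H).$$

Subtract these filters from the $\Phi^\pm(i)$ and apply Lemma 2 with $\eta=\alpha/2$ and $m=2z/25$. As long as $e_t\le2E$, we obtain $\varphi_t\le1.1z$. After $4H/\alpha$ covers,

$$\varphi_t\le(0.08+e^{-2}+0.04)z\le z/2.$$

Next, at any visited pair, the error $r^X=Q^X-Q^*$ satisfies

$$r_{t+1}^X=(1-\alpha/2)r_t^X+(\alpha/2)\gamma\,\mathbb E_tu^X(s')+\alpha\xi,$$

where $\xi$ is centered and $|\xi|\le12E+H\sqrt v$. By Lemma 1(b) and (3), the filter of $\xi$ has magnitude at most $z/10$.

Subtract this filter and apply Lemma 2 to both signs of both errors. By (4), we may take $m=1.2Hz=0.15E$. This gives $e_t\le E+z/10<2E$, so by induction the condition $e_t\le2E$ never fails. At the end of the epoch,

$$e_t\le0.15E+e^{-2}E+z/10\le E/2.$$

**Step IV: Combining the epochs.** The starting conditions hold with $E=8H^2$. Divide the iterations into $J=\lceil\log_2(8H^2/\epsilon)\rceil$ nearly equal epochs, and halve $E$ after each. The active set can only shrink, so each conclusion supplies the next starting conditions.

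Each block of $L$ iterations is a cover with conditional probability at least $1/2$. For large $C$, each epoch contains $4\lceil4H/\alpha\rceil$ blocks. By Hoeffding's inequality, it has enough covers except with probability $e^{-2H/\alpha}\le e^{-x}$.

We used eight one-sided filter bounds per pair in each epoch. The total failure probability is at most $(8DT+J)e^{-x}\le\delta$. ∎

## C Proof of Theorem 2

Take $C\ge200$. The hypotheses imply $\ell\ge C$, so we may assume that $\ell$ is as large as needed. All asymptotic notation below refers to $\ell\to\infty$, uniformly in the other parameters. Put

$$v'=\min\{\sigma^2,H,L\ell^{-40}\},\qquad\alpha_*=\min\Big\{\frac\ell{H^3},\ \frac{\ell^{19}\epsilon^2}{H^4v'}\Big\},$$

with division by zero interpreted as infinity.

Suppose first that $\alpha\le\alpha_*$. Use one state, zero initial tables and two actions, with rewards one and zero. Play the first action with probability $1/L$, and start with the second. The noise level is zero and the covering time is at most $L$.

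The largest table entry increases by at most $\alpha$ when the first action is played, and it does not increase otherwise. By Markov's inequality, with probability at least $1/2$ it stays below $H/2$ for $LH/(4\alpha)$ iterations. The first action has optimal value $H$. Since $v'\ge v\ell^{-40}$, this proves the theorem for $\alpha\le\alpha_*$.

The remaining rates are covered by the following proposition, whose time horizon exceeds the one in Theorem 2.

**Proposition 1.** *For $\alpha>\alpha_*$, the conclusion of Theorem 2 holds for all $t\le e^{8\ell}$. If $\alpha\ge\ell H^{-3}$, the instance can be chosen to have noise level zero.*

Appendix D proves this for $\alpha\le\ell^{-20}$, and Appendix E proves it for larger rates. ∎

Both appendices use rewards in $[-1,1]$ and tables in $[-H,H]$. The maps $R\mapsto(R+1)/2$ and $Q\mapsto(Q+H)/2$ restore the original normalization and halve all errors and noise.

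## D Proof of Proposition 1 for $\alpha_*<\alpha\le\ell^{-20}$

**Step I: Constructing the instance.** Choose parameters as follows.

| Case | $\Gamma$ | $\kappa$ | $G$ | $E$ |
|---|---|---|---|---|
| Noisy: $\alpha<\ell H^{-3}$ | $\max\{1,v'\}/480$ | $\ell^{-18}/\max\{1,v'\}$ | $\Gamma\min\{1,\sqrt{v'}\}$ | $5\epsilon$ |
| Noise-free: $\alpha\ge\ell H^{-3}$ | $1/480$ | $\max\{1/H,\alpha\ell^2\}$ | $\Gamma/(\kappa H)$ | $30\Gamma$ |

With universal constants $c_0,C_0$ fixed in Step III, put

$$K=\lceil\ell^3\rceil,\qquad N=\ell^{10},\qquad\Lambda=\max\{1,10\Gamma\},\qquad g=E/H,$$

$$\theta=c_0G\sqrt{\alpha\kappa},\qquad\omega=C_0G\sqrt{\alpha\kappa\ell},\qquad\zeta=\Gamma\sqrt\alpha\,\ell^{-6},$$

$$m=\tfrac14\min\{\zeta,H\theta,E\},\qquad\iota=\Gamma e^{-\ell^{3/2}}.$$

In the noisy case, $H\theta\asymp H\sqrt{\alpha v'}\,\ell^{-9}$. In the noise-free case, $H\theta\asymp\min\{\sqrt{\alpha H},1/\ell\}$. In both cases $G\le\Gamma$, $E\le\min\{30\Gamma,1/16\}$ and $\alpha\ell\le\kappa\le\ell^{-18}$. Substitution gives

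$$\omega\ell^2=o(\zeta),\quad H\omega=o(\Gamma),\quad g=o(H\theta),\quad E\alpha\ell=o(m),\quad\iota=o\big(e^{-20\ell}\min\{\theta,g\}\big).\tag{7}$$

The states are a hub $\mathsf h$, a trap $\mathsf z$, a timer $\mathsf c$, and $\mathsf e_w,\mathsf u_w,\mathsf r_w$ for $w\in\{0,1\}$. Let $\phi=-wG$ on the states with subscript $w$, and $\phi=0$ elsewhere. The *shaped value* of an entry is $Q(s,a)-\phi(s)$.

The next table lists the *main actions*. The actual reward of each is its shaped reward plus $\phi(s)-\gamma\mathbb E[\phi(s')\mid s,a]$.

| State | Action | Next state | Shaped reward | Initial shaped value | Behavior probability |
|---|---|---|---|---|---|
| $\mathsf e_w$ | hold | $\mathsf e_w$ | $0$ | $0$ | $1/4$ |
| $\mathsf u_w$ | exit | $\mathsf e_w$ | $0$ | $\Gamma$ | $1/4$ |
| $\mathsf u_w$ | copy $k$, for $1\le k\le K$ | $\mathsf r_{1-w}$ with probability $\kappa$, else $\mathsf r_w$ | $-\theta_k$ | $-\Gamma$ | $1/(4K)$ |
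| $\mathsf r_w$ | relay | $\mathsf u_w$ | $0$ | $b_w$ | $N^{-2}$ |
| $\mathsf z$ | decoy | $\mathsf r_0$ | $0$ | $0$ | $1/4$ |
| $\mathsf z$ | good | $\mathsf c$ with probability $1/H$, else $\mathsf z$ | $E$ on moving to $\mathsf c$, else $g$ | $-\Gamma$ | $N^{-3}$ |
| $\mathsf c$ | wait | $\mathsf c$ | $0$ | $-8E$ | $N^{-3}$ |

The numbers $\theta_k\in[\theta,2\theta]$ and $b_w\in[-\Gamma,0]$ are chosen in Steps III and IV.

Every state has $K+2$ actions. Outside the hub, all remaining actions are *returns* to $\mathsf h$, and they share the remaining behavior probability equally. A return has actual reward zero at $\mathsf r_0,\mathsf r_1$ and $-1/2$ elsewhere.

Each hub action aims at one other state. It reaches that state with probability $1/\Lambda$, stays at the hub otherwise, and has reward $-10\Gamma/\Lambda$. The behavior policy aims at each $\mathsf u_w$ with probability $1/N$, and the other states share the remainder equally. Actions with the same aim are equally likely.

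Return and hub entries start at $-H$, and the trajectory starts at the hub. All rewards lie in $[-1,1]$.

**Step II: Checking the covering time and noise level.** The behavior chain is irreducible and aperiodic. A *lap* runs from one departure from the hub to the next. Laps are independent and identically distributed, with mean length $O(\Lambda)$.

Each of the $O(K)$ pairs is visited in a lap with probability $\Omega(1/(KN^3))$. By Wald's identity and Markov's inequality, the covering time is $O(\Lambda K^2N^3)\le L$.

In both cases, the Bellman equations are solved by

$$V^*(\mathsf z)=Q^*(\mathsf z,\text{good})=E,\qquad V^*(\mathsf c)=0,\qquad V^*(\mathsf e_w)=-wG,$$

$$V^*(\mathsf h)=\frac{\gamma E-10\Gamma}{\gamma+\Lambda/H},$$

together with the following values at the remaining states.

*Noisy case.* Here $E\le\Gamma$ and $V^*(\mathsf h)\in[-10\Gamma,-8\Gamma]$. Returns are suboptimal, and $V^*=\phi$ at $\mathsf u_w,\mathsf r_w$. A copy has noise variance at most $\kappa G^2\le v'$ and noise magnitude at most $G\le H\sqrt{v'}$. Hub actions are noisy only if $\Lambda>1$, which forces $v'>48$. Their variance is then at most $(11\Gamma)^2/\Lambda\le v'$, and their noise magnitude is at most $11\Gamma\le H$.

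*Noise-free case.* Here $\Lambda=1$ and $V^*(\mathsf h)\in[19\Gamma,20\Gamma]$. Returning is optimal at both $\mathsf r_w$, with common value $V_r=\gamma V^*(\mathsf h)$. Indeed, copy rewards are at most $\kappa G=\Gamma/H\le V_r/H$. The Bellman equation at $\mathsf u_w$ therefore gives a value at most $V_r$, and relay rewards are nonpositive. Copies thus have no noise.

In both cases, either outcome of the good action has value $E$. All other actions are deterministic. The noise level is therefore as claimed.

**Step III: Four concentration events.** Until Step VII, we analyze the *restricted algorithm*, which excludes returns from the greedy choice. All values are shaped.

We consider the first $\lceil e^{8\ell}\rceil$ laps. With probability $1-o(1)$, they occupy at most $e^{10\ell}$ iterations. We will show that each of the events (a)–(d) below holds throughout this period with probability $1-o(1)$, also with the tables interchanged.

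The target of a copy contains the noise $\xi=\gamma(\phi(s')-\mathbb E\phi(s'))$. Write its entry as

$$Q^X(\mathsf u_w,k)=C_{w,k}^X+W_{w,k}^X.$$

Here $W$ starts at zero and is updated with target $\xi$. The remainder $C$ is updated with target $\gamma U^X(s')-\theta_k$.

**(a) Update counts.** Consider a main entry with mean $\mu$ updates per lap. In every window of $n$ laps, it receives $n\mu+O(\sqrt{n\mu\ell}+\ell)$ updates. The orders of $\mu$ are:

| exit | each copy | relay | decoy | good and wait |
|---|---|---|---|---|
| $N^{-1}$ | $(KN)^{-1}$ | $N^{-2}$ | $1$ | $N^{-3}$ |

Each step outside the hub is a return with probability at least $1/2$. A count in one lap, conditioned on being positive, therefore has a geometric tail. Bernstein's inequality and a union bound prove (a).

**(b) Size of the copy noise.** Always $|W_{w,k}^X|\le\omega$. Once every copy at $\mathsf u_w$ has received $1/\alpha$ updates in table $A$, we have $\max_kW_{w,k}^A\ge3\theta$.

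The first statement is Lemma 1(b), with $C_0$ large. For the second, the triples (action, coin, next state) at successive visits to $\mathsf u_w$ are i.i.d. Fix a visit number and condition on the actions and coins. The variables $W_{w,k}^A$ are then independent and centered. Since $\alpha\le\kappa$,

$$\mathbb EW^2\asymp\alpha\kappa G^2,\qquad\mathbb EW^4=O\big((\mathbb EW^2)^2\big).$$

Hölder's inequality gives $\mathbb EW_+=\mathbb E|W|/2=\Omega(G\sqrt{\alpha\kappa})$. By the Paley–Zygmund inequality, $\mathbb P(W\ge3\theta)\ge c_0$ for a small universal $c_0$. All copies fail with probability at most $(1-c_0)^K$, which permits a union bound.

**(c) No near ties.** For each $w$, the numbers $W_{w,k}^A-\theta_k$ differ pairwise by more than $\theta e^{-20\ell}$.

Draw the $\theta_k$ independently and uniformly from $[\theta,2\theta]$. The variables $W$ do not depend on them, so the failure probability over $e^{10\ell}$ iterations is $O(K^2e^{-10\ell})$. Fix a choice that achieves this bound. Let $k_w^*$ denote the current maximizer of $W_{w,k}^A-\theta_k$.

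**(d) Selected noise averages out.** Let $Z_w$ start at zero and be updated with target $W_{w,k_w^*}^B$ whenever $Q^A(\mathsf r_w,\text{relay})$ is updated. Then $|Z_w|\le\theta/4$.

To prove this, fix $w$. Let $\Xi_n$ be the target after the $n$th visit to $\mathsf u_w$, and let $J_n$ indicate an update of $Z$ before the next visit. There is at most one such update, because the relay leads to $\mathsf u_w$.

Starting from the hub, the next arrival at $\mathsf u_w$ comes through such an update with probability $p\asymp1/N$. After any transition from $\mathsf u_w$, the trajectory reaches the hub before using a relay with probability at least $1-N^{-2}$. The conditional mean of $J_n$ is therefore $p_n=p(1+O(1/N))$. Now

$$Z_{n+1}=(1-\alpha p)Z_n+\alpha p\Xi_n+\alpha(J_n-p_n)(\Xi_n-Z_n)+\alpha(p_n-p)(\Xi_n-Z_n).$$

Stop if $|\Xi_n|>\omega$. The last term contributes $O(\omega/N)$. By Lemma 1(b) with $\rho=p$, the preceding term contributes $O(\omega\sqrt{\alpha\ell})$. It remains to bound

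$$\sum_{j<n}\alpha p(1-\alpha p)^{n-1-j}\,\Xi_j.$$

Condition on the actions and coins at $\mathsf u_w$, and on the outcomes given to table $A$ there. This fixes every choice $k_w^*$. The sum becomes a linear combination of the independent noises given to table $B$, with nonnegative coefficients summing to at most one.

With probability $1-o(1)$, successive $B$-updates of each copy are $O(K\ell)$ visits apart. Every coefficient is then $O(\alpha pK\ell)=O(\alpha\ell^{-6})$. Bernstein's inequality bounds the sum by $O(\omega\ell^{-3})$. All three contributions are $o(\theta)$, proving (d).

We work on these events from now on. The hold entries stay at zero. By induction and (7), the exit, relay and decoy entries and all the $C_{w,k}^X$ have magnitude at most

$$\max\{\Gamma,\ H(\omega+2\theta)\}=\Gamma.\tag{8}$$

**Step IV: Breaking the symmetry.** Define the lap numbers

$$n_0=\lceil N\ell^2/\alpha\rceil,\qquad n_1=Kn_0,\qquad n_2=\lceil Nn_0\rceil,\qquad n_3=\lceil Hn_2\rceil.$$

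They are all below $e^{8\ell}$. Write

$$x_w=Q^B(\mathsf r_w,\text{relay}),\qquad y_w=Q^A(\mathsf r_w,\text{relay}).$$

Thus the copies and decoy in table $A$ read the values $x_w$, while those in table $B$ read the values $y_w$.

Up to lap $n_0$, each copy receives $o(1/\alpha)$ updates, so $C_{w,k}^X\le-\Gamma/2$. Both tables therefore choose exit. Let $\mu_w$ be the mean number of updates per lap of an exit entry at $\mathsf u_w$. By (a), both exit entries during lap $n\le n_0$ equal $f_n+O(\omega_1)$, where

$$f_n=\Gamma(1-\alpha)^{n\mu_w},\qquad\omega_1=\Gamma\sqrt{\alpha\ell^3}.$$

After lap $n_0$, the exit entries stay in $[0,\iota]$.

Consider one of the four relay entries. If it is updated $j$ times in lap $n$, put $a_n=1-(1-\alpha)^j$, and let $\bar a=\mathbb Ea_n\asymp\alpha/N^2$. Solve

$$\bar x_{n+1}=(1-\bar a)\bar x_n+\bar a\gamma f_n$$

backward from $\bar x_{n_0+1}=0$, and set $b_w=\bar x_1$. This value is the same for the two tables. All $\bar x_n$ lie in $[-\Gamma,0]$, because $n_0\bar a=O(\ell^2/N)$.

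Put $h_n=\gamma f_n-\bar x_n\in[0,2\Gamma]$. The deviation $\Delta_n$ of the entry from $\bar x_n$ satisfies

$$\Delta_{n+1}=(1-a_n)\Delta_n+(a_n-\bar a)h_n+a_nO(\omega_1).$$

Let $S_n=\sum_{j\le n}(a_j-\bar a)h_j$. We have $\operatorname{Var}a_n\asymp\alpha^2/N^2$, and $h_n\ge\Gamma/4$ for the first $\Omega(N/\alpha)$ laps. Hence $\operatorname{Var}S_{n_0}$ lies between constant multiples of $\Gamma^2\alpha/N$ and $\Gamma^2\alpha\ell^2/N$.

Kolmogorov's inequality gives $\max_n|S_n|\le\omega_1$ with probability $1-o(1)$. By (a), $\sum_{n\le n_0}a_n=O(\ell^2/N)$. It follows that $\max_n|\Delta_n|=O(\omega_1)$, and that the entry at the end of lap $n_0$ equals

$$S_{n_0}+O(\omega_1\ell^2/N)=S_{n_0}+o(\zeta).$$

Within a lap, the variables $a_n$ of distinct relay entries have covariance $O(\alpha^2/N^4)$. Their third absolute central moments are $O(\alpha^3/N^2)$. The four standardized sums thus have correlations $o(1)$ and Lyapunov ratios $O(\sqrt{\alpha N})=o(1)$. By Lyapunov's central limit theorem, they converge jointly to four independent standard normal variables.

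Since $\zeta$ is negligible compared with their standard deviations, the event

$$x_0,x_1\ge0,\qquad y_0,y_1\le-\zeta\tag{9}$$

holds at the end of lap $n_0$ with probability $1/16-o(1)$. The event with the tables interchanged is disjoint and equally likely. It suffices to prove the conclusion on (9), which gives total probability $1/8-o(1)\ge1/10$.

**Step V: Maintaining and enlarging the disagreement.** We show by induction that the copies in table $B$ remain negative. While they do, $B$ chooses exit. Each $x_w$ then has targets in $[0,\iota]$ and remains nonnegative. Let $Y$ be the maximum of $y_0,y_1$ and all the $C_{w,k}^B$.

*From $n_0$ to $n_1$.* Each $y_w$ receives $o(1/\alpha)$ updates, with targets at most $\iota$. Hence $y_w\le-0.9\zeta$ and $Y\le-0.8\zeta$. The copies in $B$ are at most $Y+\omega<0$.

Each copy receives $\Omega(\ell^2/\alpha)$ updates in this period. From lap $n_1$ onward, therefore, $C_{w,k}^A\ge-2\theta-\iota$. By (b), table $A$ then always chooses a copy.

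*From $n_1$ to $n_2$.* Each copy or relay update raises $\max\{Y,-\zeta\}$ by at most $\alpha\zeta/H$, and a relay update can add a further $\alpha\omega$. By (a), the total increase is

$$O(\zeta N\ell^2/H+\omega\ell^2)=o(\zeta).$$

Thus $Y\le-\zeta/2$ throughout, and the copies in $B$ remain negative.

By lap $n_2/2$, we have $x_w=O(\iota)$. From lap $n_2$ onward, this gives

$$C_{w,k}^A=-\theta_k+O(\iota),\qquad Q^A(\mathsf z,\text{decoy})=O(\iota).\tag{10}$$

By (c) and (7), table $A$ then chooses exactly $k_w^*$. Also, $d=Q^B(\mathsf z,\text{decoy})$ is at most $-\zeta/3$ at lap $n_2$.

*After $n_2$.* Consider the family of numbers

$$y_w-\gamma Z_w-3\theta/8,\qquad C_{w,k}^B,\qquad d-\theta,$$

and let $M$ be its maximum. Initially $M\le-\zeta/3$.

The target of the first number is $\gamma C_{w,k_w^*}^B-3\theta/8$. By (d), the targets of the others are also at most $\gamma M-3\theta/8$. Lemma 2 gives

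$$M\le\max\{-\zeta/3,\ -3H\theta/8\}<-\omega.$$

The copies in $B$ therefore remain negative, which completes the induction.

By (a), the whole family is updated in every window of $O(N^2\ell)$ laps. There are more than $3H/\alpha$ such windows between $n_2$ and $n_3$, so Lemma 2 also gives $M\le-H\theta/3$ after $n_3$. In particular,

$$d\le-m\ \text{ after }n_2,\qquad d\le-H\theta/4\ \text{ after }n_3.\tag{11}$$

**Step VI: Hiding the good action.** Up to lap $n_2$, each good entry receives $o(1/\alpha)$ updates, with targets at most $E+2\Gamma=O(\Gamma)$. Both entries stay below $-\Gamma/2$.

The timer entries always lie in $[-8E,0]$. Up to lap $n_3$, they receive $o(H/\alpha)$ updates. Each update raises their maximum by at most $8E\alpha/H$, so they stay below $-4E/\gamma$.

We now show that after $n_2$, table $A$ always chooses the decoy. While it does, $U^A(\mathsf z)=d$. Let $I$ indicate that a sample of the good action moves to the timer. By (7) and (11), the target of $Q^A(\mathsf z,\text{good})$ is at most

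$$\begin{cases}g-m/2-2EI,&\text{up to lap }n_3,\\-3g-m/2+2EI,&\text{afterward}.\end{cases}$$

Both expressions have mean $-g-m/2$. By Lemma 1(b) and (7), the filter of their centered parts is at most

$$O\big(E\sqrt{\alpha\ell/H}+E\alpha\ell\big)\le g/2+O(E\alpha\ell)\le(g+m)/2.$$

Thus $Q^A(\mathsf z,\text{good})\le-g/2$. By (10), this is below the decoy, so the choice persists.

It follows that $U^B(\mathsf z)\le O(\iota)$. The target of the good entry in $B$ is then at most $g+O(\iota)+EI$, and the same estimate bounds that entry above by $o(E)$.

Both good entries are therefore always at most $\min\{E/2,2\Gamma\}$. Their optimal value is $E$. After rescaling, the error is at least $E/4>\epsilon$.

**Step VII: Removing the restriction.** Return to actual values. All main entries are at most $2\Gamma$. We claim that the hub entries remain at most $-6\Gamma$.

While this holds, a hub target is at most

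$$-10\Gamma/\Lambda+\gamma\big(-6\Gamma+8\Gamma\,\mathbf 1\{\text{leaves the hub}\}\big).$$

Since $\Lambda\le H/6$, the mean of this expression is at most $-6\Gamma-\Gamma/\Lambda$. Its centered part vanishes if $\Lambda=1$. Otherwise $\alpha<\ell H^{-3}$, and Lemma 1(b) bounds its filter by $O(\Gamma\sqrt{\alpha\ell})\le\Gamma/\Lambda$. This proves the claim.

Return entries are consequently at most $-5\Gamma$, and those at the timer are below $-1/2$. By (8), every state other than the hub and timer has a main entry at least $-3\Gamma$ in each table. The timer's main entries are at least $-1/2$.

No return is ever greedy. By induction, the restricted algorithm coincides with algorithm (1). ∎

## E Proof of Proposition 1 for $\alpha>\ell^{-20}$

For these rates, a single update is large enough to create or restore the disagreement.

**Step I: Modifying the instance.** Delete $\mathsf c,\mathsf e_1,\mathsf u_1$ from the preceding instance. Set

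$$\phi=0,\quad\Gamma=1/480,\quad E=30\Gamma,\quad\Lambda=1,\quad N=\ell^{30},\quad\kappa=\ell^{-23},\quad\zeta=\alpha^2\Gamma/8.$$

Keep the definitions of $K$, $g$ and $\iota$, and make four changes:

- Every copy has reward $b=H^{-2}$.
- At $\mathsf r_1$, replace the relay by a self-loop with reward $-\Gamma/H$, initial value $-\Gamma$ and behavior probability $1/4$.
- The good action always stays at $\mathsf z$, with reward $g$.
- The relay at $\mathsf r_0$ has initial value $-\zeta$, and the trajectory starts with this action.

As in Step II of Appendix D, the covering time is $O(K^2N^3)\le L$. Returning is optimal at both $\mathsf r_0$ and $\mathsf r_1$, so the noise level is zero. Also $Q^*(\mathsf z,\text{good})=E$.

We again analyze the restricted algorithm. The main entries at $\mathsf r_1$ stay at $-\Gamma$, and no main entry falls below $-\Gamma$. Use $x,y,d$ for the relay and decoy entries as before.

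With probability $1-o(1)$, at every time up to $e^{8\ell}$, some copy has had no transition to $\mathsf r_1$ among its last $\lceil\ell^{22}\rceil$ updates in table $A$ (or among all of them, if there are fewer). Indeed, conditional on the actions and coins at $\mathsf u_0$, the copies fail independently, each with probability $O(1/\ell)$. Call such a copy *clean*. The same statement holds for table $B$.

**Step II: Creating the disagreement.** The first iteration changes one relay entry to $-(1-\alpha)\zeta+\alpha\gamma\Gamma\ge0$. By symmetry, suppose this entry is $x$. Then $y=-\zeta$.

Call a stretch of $\lceil\ell^{25}N\rceil$ laps *quiet* if it has three properties:

- It contains no relay or good action.
- It updates every exit, copy and decoy entry $\Omega(\ell^{22})$ times.
- It lasts at most $\ell^{56}$ iterations.

From any state, the next stretch is quiet with probability $1-o(1)$. Suppose this happens after the first iteration.

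Let $Y$ be the maximum of $y$, $d$ and the copies in table $B$. At the end of the stretch, the exit entries lie in $[0,\iota]$ and $Y\le-\zeta/2$.

As long as $Y\le-\zeta/8$, table $B$ chooses exit, so $x\in[0,\Gamma]$. A clean copy in $A$ has value at least $b-\iota>\iota$, so $A$ chooses a copy.

At the trap, the decoy in $A$ is nonnegative. The good entry in $A$ starts negative and has target $g+\gamma d<0$, so $A$ keeps choosing the decoy. Both good entries remain at most $\Gamma+g\le2\Gamma$.

**Step III: Restoring the disagreement.** While these choices hold, one iteration increases $\max\{Y,-\zeta\}$ by at most $\zeta/H+b\le2\zeta/H$. It therefore suffices to restore $Y\le-\zeta/2$ at least once in every $H/8$ iterations.

Consider the following sequence, starting from the hub:

1. Move to $\mathsf u_0$ and play the copy preferred by $A$. The coin chooses $B$, and the transition is to $\mathsf r_1$.
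2. Return to the hub, move to $\mathsf r_0$ and play the relay. The coin chooses $A$.
3. Complete a quiet stretch.

The first part lowers the selected entry of $B$ to at most $-\alpha\Gamma/2$. The second gives $y\le-\gamma\alpha^2\Gamma/2\le-\zeta$. The third gives $Y\le-\zeta/2$.

Given any past, this sequence has probability $\Omega(\kappa/(KN^3))=\Omega(\ell^{-116})$. From any other state, the hub is reached in one step with probability at least $1/2$. Each block of $\lceil\ell^{57}\rceil$ iterations therefore contains the sequence with conditional probability $\Omega(\ell^{-116})$.

A given window of $\lfloor H/8\rfloor$ iterations lacks the sequence with probability at most $\exp(-\Omega(H\ell^{-173}))$. Since $H\ge\ell^{200}$, a union bound shows that $Y\le-\zeta/8$ persists up to time $e^{8\ell}$ with probability $1-o(1)$.

All main entries then lie in $[-\Gamma,2\Gamma]$, so Step VII of Appendix D removes the restriction. Both good entries stay below $E/2$. After rescaling, their error exceeds $E/4>\epsilon$. ∎
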